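# Matching Covariances with Patchwork Distributions: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Ghosh and Henderson (2009) described the covariance matrices that patchwork copulas can match and, when all cells share one base copula, bounded the set that can be matched at discretization level $n$. We give short proofs of both theorems in every dimension. The key step is to choose the cell by binomial sampling, which multiplies all covariances by the same known constant. With a common base copula, a target far enough from the boundary of the feasible set is then matched by solving one linear equation. A separate argument shows that, for a common base copula and fixed dimension, the unmatched fraction of the feasible set has exact order $n^{-2}$, as the experiments of Ghosh and Henderson suggested.

## 1 Introduction

How fine must a grid be before it can carry a prescribed dependence structure? The question arises in simulation input modeling, where one often needs a random vector with given marginals and rank correlations. For continuous marginals, this amounts to finding a copula with a given covariance matrix. A *patchwork copula* places a scaled *base copula* in each of the $n^d$ cells of a grid on the unit cube. The cell probabilities are found by linear programming, so the cost depends on $n$.

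Ghosh and Henderson (2009), hereafter GH, prove two main theorems about this construction. Their Theorem 2 says which matrices can be matched as $n$ grows, and extends their work on chessboard distributions (Ghosh and Henderson 2002). Their Theorem 4 gives inner and outer bounds on the matched set for each $n$, assuming a common base copula. Its harder half is the inner bound. GH first estimate, cell by cell, the error caused by discretizing a copula. They then obtain an exact match by contradiction, using a separating hyperplane and the two points at which a normal line leaves the feasible set. Their volume estimate also needs an inequality of Sangwine-Yager (1988) for inner parallel bodies.

All of these steps can be avoided by discretizing differently. Given a vector $V$ with uniform marginals, we draw the $i$th coordinate of the cell from the binomial distribution with parameters $n-1$ and $V_i$. The effect on the covariances is an exact rescaling, which can be undone in advance.

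The ingredients are old. That a binomial count with a uniform success probability is uniformly distributed goes back to Bayes (1763). Producing dependent counts from dependent success probabilities is a familiar device; see, e.g., Azzalini (2007). Bernstein copulas use binomial weights in the opposite direction, to pass from a grid to a continuous distribution (Sancetta and Satchell 2004, Baker 2008). Also in that direction, Wang and Zhang (2026, Proposition 5.1) show that the correlation matrix of any vector with components uniform on $\{0,\dots,n-1\}$, $n\ge2$, is that of a copula. We are not aware of an earlier use of binomial sampling to prove the theorems of GH.

This paper contributes:

1. a direct proof of Theorem 4 of GH and of its volume corollary,
2. a complete proof of Theorem 2 of GH, with base copulas that may vary from cell to cell, and
3. an improvement of the inner bound from order $n^{-1}$ to order $n^{-2}$, which is the exact order for a common base copula.

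Section 2 gives the definitions and the binomial construction. Sections 3 and 4 prove the two theorems of GH and can be read independently of each other. Section 5, on which those proofs do not rely, establishes the improved rate. Section 6 concludes.

## 2 Patchwork Distributions

Fix $d\ge2$ and put $m=d(d-1)/2$. For a bounded random vector $X$ in $\mathbb R^d$, write

$$\operatorname{cov}X=\big(\operatorname{Cov}(X_i,X_k):i<k\big)\in\mathbb R^m .$$

A *copula* is a distribution on $[0,1]^d$ with uniform marginals. Its variances all equal $1/12$, so we identify its covariance matrix with the vector above. Let $\Omega\subset\mathbb R^m$ be the set of these *feasible* matrices. The independence copula and the Cauchy–Schwarz inequality give

$$0\in\Omega,\qquad \|\Sigma\|_\infty\le \frac1{12}\quad\text{for all }\Sigma\in\Omega. \tag{1}$$

Let $n\ge1$. A *cell index* is a random vector $J=(J_1,\dots,J_d)$ whose components are each uniform on $\{0,\dots,n-1\}$. The probabilities $q(j)=P(J=j)$ are precisely the cell probabilities allowed by GH, with the cells numbered from $0$. Assign to each cell $j$ a base copula $\mathcal C(j)$, with covariance matrix $\Sigma^b(j)\in\Omega$. The *patchwork copula* is the distribution of

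$$U=\frac{J+Z}{n},\qquad\text{where } Z \text{ has distribution }\mathcal C(j)\text{ given }J=j.$$

It is a *chessboard copula* if every $\mathcal C(j)$ is the independence copula.

Each $Z_i$ is uniform whatever the value of $J$. Hence each $U_i$ is uniform, and $\operatorname{cov}U\in\Omega$. Since $E[Z\mid J]$ is constant, conditioning on $J$ gives

$$n^2\operatorname{cov}U=\operatorname{cov}J+E[\Sigma^b(J)]. \tag{2}$$

The following lemma lets us prescribe the first term on the right.

**Lemma 1** *For every $\Lambda\in\Omega$ and $n\ge1$, there is a cell index $J$ with $\operatorname{cov}J=(n-1)^2\Lambda$.*

*Proof* Let $V$ have uniform marginals and $\operatorname{cov}V=\Lambda$. For each $i$, draw $n-1$ further uniform variables, all draws being independent of one another and of $V$. Let $J_i$ count those that fall below $V_i$. Then $J_i+1$ is the rank of $V_i$ among $n$ independent uniform variables, so $J_i$ is uniform on $\{0,\dots,n-1\}$. Given $V$, the $J_i$ are independent with means $(n-1)V_i$. Thus $\operatorname{Cov}(J_i,J_k)=(n-1)^2\operatorname{Cov}(V_i,V_k)$ for $i\ne k$. □

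## 3 Modeling Power

In this section the base copulas are fixed in advance, but may depend on both $n$ and the cell. Let $\Omega^n\subseteq\Omega$ be the set of values of $\operatorname{cov}U$ as $J$ ranges over all cell indices. The means of $J$ are fixed, so (2) is affine in $q$, and $\Omega^n$ is a convex polytope. For a target $\Sigma\in\mathbb R^m$, the optimal value of the linear program (4) of GH is

$$r_n(\Sigma)=\min_{\Lambda\in\Omega^n}\|\Lambda-\Sigma\|_1 .$$

We recall three standard properties of $\Omega$. It is convex, because mixing copulas averages their covariances. It is closed, because every sequence of copulas has a subsequence converging weakly to a copula, along which the covariances converge. Finally, with $Q=[-1,1]^m$,

$$\frac1{12m}\,Q\subseteq\Omega. \tag{3}$$

To see this, start with independent uniforms and replace $V_k$ by $V_i$ or by $1-V_i$. This produces $\pm1/12$ times any coordinate vector of $\mathbb R^m$. By convexity, $\Omega$ contains every $x$ with $\|x\|_1\le1/12$.

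To handle base copulas that vary between cells, we use a well-known elementary fact.

**Lemma 2** *A convex set $A\subseteq\mathbb R^m$ that meets all $2^m$ closed orthants contains the origin.*

*Proof* Pair the orthants that differ only in the last sign. For each pair, join a point of $A$ in one to a point of $A$ in the other. The segment contains a point with last coordinate $0$, and the other sign conditions hold all along it. So the slice $A\cap\{x_m=0\}$ meets every closed orthant of $\mathbb R^{m-1}$. Repeat until no coordinates remain. □

The next result is Theorem 2 of GH. Part (a) also improves the constant in their Lemma 1. We write $\Omega^\circ$ for the interior of $\Omega$ and $\partial\Omega$ for its boundary.

**Theorem 1** *For any choice of base copulas:*

*(a) If $\Sigma\in\Omega$, then $r_n(\Sigma)\le d(d-1)/(12n)$ for all $n\ge1$.*

*(b) $\Sigma\notin\Omega$ if and only if $r_n(\Sigma)>d(d-1)/n$ for some $n\ge1$.*

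*(c) If $\Sigma\in\Omega^\circ$, then $\Sigma\in\Omega^n$ for all sufficiently large $n$.*

*On the boundary, the choice of base copulas matters:*

*(d) Each $\Sigma\in\partial\Omega$ is matched by some patchwork copula, but by no chessboard copula.*

*Proof* (a) Apply Lemma 1 with $\Lambda=\Sigma$. By (2) and (1),

$$\|\operatorname{cov}U-\Sigma\|_\infty=\frac{\|E[\Sigma^b(J)]-(2n-1)\Sigma\|_\infty}{n^2}\le\frac1{6n}.$$

Now sum over the $m$ coordinates.

(b) If $\Sigma\notin\Omega$, then $r_n(\Sigma)$ is at least the positive distance from $\Sigma$ to the closed set $\Omega$. It therefore exceeds $d(d-1)/n$ for large $n$. The converse follows from (a).

(c) Take $n\ge2$ so large that $(n^2\Sigma+s/12)/(n-1)^2\in\Omega$ for all $s\in\{-1,1\}^m$. Applying Lemma 1 to this matrix gives a patchwork copula with

$$n^2(\operatorname{cov}U-\Sigma)=s/12+E[\Sigma^b(J)].$$

By (1), the right side lies in the closed orthant with signs $s$. Lemma 2 now gives $0\in\Omega^n-\Sigma$.

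(d) Since $\Omega$ is closed, we can match $\Sigma$ with $n=1$ and a base copula whose covariance matrix is $\Sigma$. Suppose that a chessboard copula matched $\Sigma$. Keep its cell index, and put a base copula with covariance matrix $T\in\Omega$ in every cell. By (2), $\Sigma+n^{-2}T\in\Omega$. As $T$ is arbitrary, (3) gives $\Sigma\in\Omega^\circ$, a contradiction. □

## 4 Modeling Effort: Inner and Outer Bounds

Following GH, we now use a single base copula in all cells. Let $\Sigma^b$ be its covariance matrix, and write $\Omega^n(\Sigma^b)$ for the matched set. By (2),

$$\Sigma\in\Omega^n(\Sigma^b)\iff n^2\Sigma-\Sigma^b=\operatorname{cov}J\ \text{ for some cell index }J. \tag{4}$$

Let $B$ be the open Euclidean unit ball in $\mathbb R^m$, and let $M\sim N=\{x\in M:x+N\subseteq M\}$. The bounding sets are

$$\mathcal U(\epsilon,\Sigma^b)=(\Omega\sim\epsilon\Omega)+\epsilon\Sigma^b\qquad\text{and}\qquad \mathcal L(\epsilon)=\Omega\sim\epsilon B .$$

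The following are Theorem 4 and Corollary 1 of GH. We write $\mathbb L$ for Lebesgue measure on $\mathbb R^m$.

**Theorem 2** *Let $\ell=\sqrt m$. For every $n\ge1$ and $\Sigma^b\in\Omega$,*

*(a) $\Omega^n(\Sigma^b)\subseteq\mathcal U(n^{-2},\Sigma^b)$, and*

*(b) $\mathcal L(2\ell/n)\subseteq\Omega^n(\Sigma^b)$.*

**Corollary 1** *Let $K(d)=d(d-1)\mathbb L(\Omega)$. For every $n\ge1$ and $\Sigma^b\in\Omega$,*

$$\mathbb L(\Omega)-\frac{K(d)}n\le\mathbb L(\Omega^n(\Sigma^b))\le\Big(1+\frac1{n^2}\Big)^{-m}\mathbb L(\Omega).$$

The arguments for Theorem 2(a) and for the upper volume bound are those of GH, written in the present notation. The two lower bounds are where Lemma 1 enters.

*Proof of Theorem 2(a)* Let $\Sigma=x+n^{-2}\Sigma^b$, where $x=n^{-2}\operatorname{cov}J$. Keeping $J$ and changing the base copula shows that $x+n^{-2}T\in\Omega$ for every $T\in\Omega$, including $T=0$. Hence $x\in\Omega\sim n^{-2}\Omega$. □

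*Proof of Theorem 2(b)* By (1), $\mathcal L(2\ell)$ is empty, so let $n\ge2$. Given $\Sigma\in\mathcal L(2\ell/n)$, put

$$\Lambda=\frac{n^2\Sigma-\Sigma^b}{(n-1)^2}.$$

Using (1) and $n-1\ge n/2$,

$$\|\Lambda-\Sigma\|_2=\frac{\|(2n-1)\Sigma-\Sigma^b\|_2}{(n-1)^2}\le\frac{2n\ell}{12(n-1)^2}\le\frac{2\ell}{3n}<\frac{2\ell}{n}.$$

Thus $\Lambda\in\Omega$. Lemma 1 supplies a cell index with $\operatorname{cov}J=n^2\Sigma-\Sigma^b$, as (4) requires. □

*Proof of Corollary 1* By Lemma 1 and (4), $\Omega^n(\Sigma^b)$ contains $(1-1/n)^2\Omega+n^{-2}\Sigma^b$. This set has measure $(1-1/n)^{2m}\mathbb L(\Omega)\ge(1-2m/n)\mathbb L(\Omega)$.

If $x\in\Omega\sim n^{-2}\Omega$, then $x\in\Omega$, and so $x+n^{-2}x\in\Omega$. By Theorem 2(a), $\Omega^n(\Sigma^b)$ therefore lies in a translate of $(1+n^{-2})^{-1}\Omega$. This gives the upper bound. □

The proof of Theorem 2 uses only Section 2. In particular, it does not need $\Omega$ or $\Omega^n(\Sigma^b)$ to be convex or closed.

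## 5 Modeling Effort: The Exact Rate

Theorem 2 leaves a gap between the orders $n^{-1}$ and $n^{-2}$. The experiments of GH with chessboard copulas in dimensions 3 and 4 pointed to $n^{-2}$. We now prove that this is the right order in every dimension.

**Theorem 3** *Let $n\ge1$ and $\delta=1/(3n^2)$. For any base copulas, possibly varying between cells,*

$$\mathcal L(\ell\delta)\subseteq\Omega\sim\delta Q\subseteq\Omega^n .$$

**Corollary 2** *For a common base copula with covariance matrix $\Sigma^b$, and every $n\ge1$,*

$$\frac m{n^2+m}\le1-\frac{\mathbb L(\Omega^n(\Sigma^b))}{\mathbb L(\Omega)}\le\frac{4m^2}{n^2}.$$

We replace binomial sampling by unbiased random rounding to a neighboring cell midpoint. The same weights are used in linear binning for density estimation; see, e.g., Hall and Wand (1996). Rounding the coordinates independently preserves covariances, so error arises only in the two half-cells at the ends of $[0,1]$.

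**Lemma 3** *For every $\Lambda\in\Omega$ and $n\ge1$, there is a cell index $J$ with $\|n^{-2}\operatorname{cov}J-\Lambda\|_\infty\le1/(4n^2)$.*

*Proof* For $n=1$, take $J=0$ and use (1). Let $n\ge2$ and $h=1/(2n)$. Take $V$ with uniform marginals and $\operatorname{cov}V=\Lambda$, and let $R_i$ be the point of $[h,1-h]$ nearest to $V_i$. Then $E[R_i]=1/2$ and $E|R_i-V_i|=2\int_0^h(h-v)\,dv=h^2$. Moreover,

$$\operatorname{Cov}(R_i,R_k)-\operatorname{Cov}(V_i,V_k)=E\big[(R_i-V_i)(R_k-\tfrac12)\big]+E\big[(V_i-\tfrac12)(R_k-V_k)\big].$$

Each term on the right is at most $h^2/2$ in absolute value, so $\|\operatorname{cov}R-\Lambda\|_\infty\le h^2$.

The variable $Y_i=nR_i-1/2$ has density $1/n$ on $(0,n-1)$ and an atom of mass $1/(2n)$ at each endpoint. Set $J_i=\lfloor Y_i+W_i\rfloor$, where the $W_i$ are uniform on $[0,1)$ and independent of one another and of $V$. This leaves the atoms in place, and sends half the mass of each interval $(k,k+1)$ to each of its endpoints. Every integer in $\{0,\dots,n-1\}$ thus receives mass $1/n$, and $J$ is a cell index. Given $V$, the $J_i$ are independent with means $Y_i$. Hence $\operatorname{cov}J=\operatorname{cov}Y=n^2\operatorname{cov}R$. □

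*Proof of Theorem 3* The first inclusion holds because $\delta Q$ lies in the closure of $\ell\delta B$ and $\Omega$ is closed. For the second, suppose that $\Sigma+\delta Q\subseteq\Omega$, and let $s\in\{-1,1\}^m$. Apply Lemma 3 to $\Sigma+\delta s$. By (1) and (2), the resulting patchwork copula satisfies

$$\|\operatorname{cov}U-\Sigma-\delta s\|_\infty\le\frac1{4n^2}+\frac1{12n^2}=\delta .$$

So $\operatorname{cov}U-\Sigma$ lies in the closed orthant with signs $s$. Lemma 2 gives $\Sigma\in\Omega^n$. □

*Proof of Corollary 2* The lower bound follows from Corollary 1 and $(1+n^{-2})^m\ge1+m/n^2$. For the upper bound, put $t=4m/n^2$. There is nothing to prove if $t\ge1$. Otherwise (3) gives $\delta Q\subseteq t\Omega$, and so $(1-t)\Omega+\delta Q\subseteq\Omega$ by convexity. By Theorem 3, $\Omega^n(\Sigma^b)$ contains $(1-t)\Omega$, which has measure at least $(1-mt)\mathbb L(\Omega)$. □

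## 6 Conclusions

The matching theorems for patchwork copulas rest on two covariance identities. One separates the contribution of the cell from that of the base copulas. The other says that binomial sampling realizes $(n-1)^2$ times any feasible matrix as the covariance of a cell index. These are existence results, since Lemma 1 starts from a copula with a given covariance matrix, and the linear program remains the practical way to find the cell probabilities.

For a common base copula and fixed $d$, random rounding shows further that the unmatched fraction of $\Omega$ has exact order $n^{-2}$. The constants in Corollary 2 differ by a factor of order $m$, and we have not determined the best dependence on the dimension.

## References

Azzalini, A. 2007. Message in the thread "generate Binomial (not Binary) data." R-help mailing list.

Baker, R. 2008. An order-statistics-based method for constructing multivariate distributions with fixed marginals. *Journal of Multivariate Analysis* 99:2312–2327.

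Bayes, T. 1763. An essay towards solving a problem in the doctrine of chances. *Philosophical Transactions of the Royal Society of London* 53:370–418.

Ghosh, S., and S. G. Henderson. 2002. Chessboard distributions and random vectors with specified marginals and covariance matrix. *Operations Research* 50:820–834.

Ghosh, S., and S. G. Henderson. 2009. Patchwork distributions. In *Advancing the Frontiers of Simulation: A Festschrift in Honor of George Samuel Fishman*, eds. C. Alexopoulos et al. International Series in Operations Research & Management Science, vol. 133. New York: Springer.

Hall, P., and M. P. Wand. 1996. On the accuracy of binned kernel density estimators. *Journal of Multivariate Analysis* 56:165–184.

Sancetta, A., and S. Satchell. 2004. The Bernstein copula and its applications to modeling and approximations of multivariate distributions. *Econometric Theory* 20:535–562.

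Sangwine-Yager, J. R. 1988. Bonnesen-style inequalities for Minkowski relative geometry. *Transactions of the American Mathematical Society* 307:373–382.

Wang, R., and Z. Zhang. 2026. The exact dimensional threshold for Spearman rank-correlation compatibility. Preprint, arXiv:2609.16278.
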